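# Failure of the Equalizer Principle in Pollak's Minimax Change-Point Detection Problem for Faint Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollak's minimax problem of detecting a drift $\mu$ in Brownian motion is considered at false alarm level $T$. It is shown that if $\mu^2T\le4$, then no procedure whose conditional delay is independent of the change-point is minimax, even with randomization. As $\mu^2T\to0$, the minimax risk is found to be $T[1-K_*|\mu|\sqrt T+O(\mu^2T)]$, where $K_*\in(0.838,1]$ is given by a variational formula. In this limit equalizers have a strictly smaller coefficient, and constant-threshold Shiryaev–Roberts procedures with any headstart have coefficient at most $1/\sqrt2$. Finally, the Brownian minimax risk is shown to be the limit of the normalized discrete-time minimax risks for locally asymptotically normal changes in independent observations. The failure of equalizers carries over to the corresponding range of small changes, which disproves a conjecture of Moustakides, Polunchenko and Tartakovsky.

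## 1. Introduction, problem formulation and main results

This paper concerns the shape of the exact solution to Pollak's [10] minimax change-point detection problem. A process $(X_t)_{t\ge0}$ with
$$dX_t=\mu\mathbf 1_{\{t>\theta\}}\,dt+dB_t,\qquad X_0=0,$$
is observed sequentially. Here $B$ is standard Brownian motion, $\mu\ne0$ is known, and the change-point $\theta\in[0,\infty]$ is unknown. Write $\mathbb P_\theta$ and $\mathbb E_\theta$ for the corresponding law and expectation.

A *procedure* is a stopping time $\tau$ of the right-continuous filtration $(\mathcal F_t)$ generated by $X$ and an independent uniform variable $U$. All procedures may thus be randomized. This is "Variant $(\overline C)$" of [4, 11], whose notation we follow without the bars. Put
$$C(\tau,\theta)\triangleq\mathbb E_\theta(\tau-\theta\mid\tau>\theta),\qquad C(\tau)\triangleq\sup_\theta C(\tau,\theta),$$
where $\theta$ ranges over the values with $\mathbb P_\infty(\tau>\theta)>0$. The average run length (ARL) to false alarm is $\mathbb E_\infty\tau$. A procedure with ARL $T>0$ is *minimax* if its risk $C(\tau)$ equals
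$$C(T)\triangleq\inf\{C(\tau):\mathbb E_\infty\tau=T\}.$$
By Brownian scaling, $C(T)/T$ depends only on $\varepsilon\triangleq|\mu|\sqrt T$. We denote it by $\varrho(\varepsilon)$.

The search for a minimax procedure has been guided by the principle that it should be an *equalizer*, meaning that $C(\tau,\theta)$ does not depend on $\theta$. The standard candidates are the Shiryaev–Roberts (SR) procedures, which stop when the solution of
$$d\psi_t=dt+\mu\psi_t\,dX_t\tag{1.1}$$
reaches a constant threshold. Pollak [10] obtained an equalizer by drawing the headstart $\psi_0$ from the quasi-stationary distribution. He proved in discrete time that this Shiryaev–Roberts–Pollak (SRP) procedure is within $o(1)$ of the optimum as $T\to\infty$; see also [15]. For Brownian motion, Burnaev, Feinberg and Shiryaev [4] bounded its excess risk by $O(1)$, and Polunchenko [11] reduced the bound to $O(T^{-1/2})$.

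The principle survived the discovery that the SRP procedure need not be exactly minimax. In the discrete-time counterexample of Polunchenko and Tartakovsky [12], the minimax procedure is another equalizer. Moustakides, Polunchenko and Tartakovsky [9, Section 2] conjectured that at every ARL level the optimum is a headstarted SR procedure whose threshold varies in time so as to equalize the delays. In [11], equalization is described as necessary for exact minimaxity. However, the decision-theoretic result usually invoked [6, Theorem 2.11.3] gives only a sufficient condition.

The closest recent work is that of Tajer [14], in discrete time. It proves that a minimax procedure exists, characterizes the minimax risk through an infinite linear program, and gives a Bernoulli model in which constant-threshold SR procedures are suboptimal. We know of no earlier result that excludes all equalizers, either for Brownian motion or for small changes in regular parametric families.

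Our first theorem shows that the principle is false in the Brownian model.

**Theorem 1.1.** *Let $0<\mu^2T\le4$. Minimax procedures exist, and there are $\kappa_0,\delta_0>0$ such that every minimax procedure $\tau$ satisfies*
$$C(\tau,0)=C(T),\qquad C(\tau,\theta)\le C(T)-\kappa_0\theta\quad\text{for }0<\theta<\delta_0 .$$
*In particular, no equalizer is minimax.*

The second theorem finds the optimum for faint changes and shows that equalizers lose already in the leading correction term. For a procedure with exponential tails under $\mathbb P_\infty$, let
$$K(\tau)\triangleq-\mathbb E_\infty\int_0^\tau X_t\,dt=-\mathrm{Cov}_\infty(\tau,X_\tau).$$
Call $\tau$ *new better than used in expectation* (NBUE; see [2]) if $\mathbb E_\infty(\tau-\theta\mid\tau>\theta)\le\mathbb E_\infty\tau$ for all $\theta$. Define
$$K_*\triangleq\sup\{K(\tau):\tau\text{ is NBUE and }\mathbb E_\infty\tau=1\},$$
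$$K_e\triangleq\sup\{K(\tau):\tau\text{ is exponential with mean 1 under }\mathbb P_\infty\}.$$

**Theorem 1.2.** *We have $0.838<K_*\le1$ and $K_e<K_*$. As $\varepsilon=|\mu|\sqrt T\to0$:*

*(a) $C(T)=T[1-K_*\varepsilon+O(\varepsilon^2)]$;*

*(b) every equalizer with ARL $T$ has risk at least $T[1-K_e\varepsilon-o(\varepsilon)]$;*

*(c) every constant-threshold SR procedure with ARL $T$, with a fixed or an independent random headstart, has risk at least $T[1-\varepsilon/\sqrt2-O(\varepsilon^{3/2})]$.*

*The remainders in (b) and (c) are uniform over the procedures.*

The bound $0.838$ comes from a headstarted CUSUM procedure preceded by a short pause. For sufficiently faint changes this procedure therefore beats the entire family in (c) under Pollak's criterion.

The third theorem passes to discrete time. In the $n$th model the observations are independent, with law $P_n$ up to the change and law $Q_n$ after it. These are mutually absolutely continuous laws on a standard Borel space. Let $C_n$ be the minimax risk over randomized procedures with ARL $\gamma_n\to\infty$. Assume that for some $\varepsilon>0$,
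$$\text{the log-likelihood ratio of }\lfloor\gamma_n\rfloor\text{ observations from }P_n\ \Rightarrow\ \mathcal N(-\varepsilon^2/2,\varepsilon^2).\tag{1.2}$$
This holds for a parameter shift $a_n$ in any one-parameter family that is differentiable in quadratic mean with Fisher information $J$, provided that $Ja_n^2\gamma_n\to\varepsilon^2$ [16, Theorem 7.2]. The normal, exponential, Poisson and Bernoulli families are included.

**Theorem 1.3.** *Assume (1.2).*

*(a) For every $\varepsilon>0$, $C_n/\gamma_n\to\varrho(\varepsilon)$.*

*(b) If $\varepsilon^2\le4$, there is $\kappa_0>0$ with the following property. For each sufficiently small $\delta>0$ and all large $n$, every minimax procedure has conditional delay $C_n$ at the change-point $0$, and at most $C_n-\kappa_0\delta\gamma_n$ at the change-point $\lceil\delta\gamma_n\rceil$. In particular, no equalizer is minimax for large $n$.*

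Part (b) disproves the conjecture of [9], already for a shift in a normal mean.

The idea behind Theorem 1.1 is as follows. Take an equalizer and stretch its first $\delta$ units of observation to $\lambda^2\delta$, with $\lambda$ slightly above 1. The ARL grows by $(\lambda^2-1)\delta$. The longer observation is more informative, so the delays for early changes grow only by about $(\lambda^2-\lambda)\delta$. One thus gains two units of ARL per unit of early delay. A sequential probability ratio test, inserted next, removes the added delay at a cost of $r$ units of ARL per unit. When $\mu^2T\le4$ one can arrange $r<2$.

## 2. Summary of the required background

This section collects the basic tools, with short proofs in the form needed later. Let
$$L_{\theta,t}\triangleq\exp\{\mu(X_t-X_\theta)-\mu^2(t-\theta)/2\},\qquad S(\theta)\triangleq\mathbb P_\infty(\tau>\theta),$$
$$N(\theta)\triangleq\mathbb E_\theta(\tau-\theta)^+=\mathbb E_\infty\int_\theta^\infty L_{\theta,t}\mathbf 1_{\{\tau>t\}}\,dt.\tag{2.1}$$
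Then $C(\tau)\le c$ means $N\le cS$. By Fatou's lemma applied from the right, this is equivalent to $N(\theta)\le c\,\mathbb P_\infty(\tau\ge\theta)$ for all $\theta$. Conditioning on $\{\tau\ge\theta\}$, as in [11], therefore gives the same risk.

Both $S$ and $N$ depend only on the $\mathbb P_\infty$-law of $(\tau,X)$. Hence we may use any stopping time of any filtration in which $X$ is a Brownian motion. Indeed, $\mathbb P_\infty(\tau\le t\mid X)$ then depends only on $X$ up to time $t$. The first time it reaches $U$ is a procedure with the same joint law.

Four operations on procedures will be used.

* **Mixing.** Choosing between procedures at random averages both $S$ and $N$.
* **Waiting.** Ignoring the data for a time $w$ and then starting $\tau$ adds $w$ to the ARL. The new delay is $w-\theta+N(0)$ for $\theta<w$, and $C(\tau,\theta-w)$ for $\theta\ge w$.
* **Killing.** Replace $\tau$ by its minimum with an independent exponential time of rate $\beta$. By Jensen's inequality, a risk of at most $c$ becomes at most $(1-e^{-\beta c})/\beta<c$. The ARL decreases continuously to $0$ as $\beta$ grows.
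* **Restarting at $\theta$.** Draw a *history* $\omega=(U,X|_{[0,\theta]})$ from $\mathbb P_\infty(\cdot\mid\tau>\theta)$ and continue $\tau$ from $\omega$ on fresh data. The resulting procedure has delays $C(\tau,\theta+\cdot)$ and ARL $m(\theta)\triangleq\mathbb E_\infty(\tau-\theta\mid\tau>\theta)$.

The first lemma rests on the compactness of randomized stopping times [3]. Its discrete-time counterpart, including the tail bound, is in [14, Section 4].

**Lemma 2.1.** *Procedures with risk at most $c$ have uniformly exponential tails under $\mathbb P_\infty$. Any sequence of procedures with uniformly exponential tails has a subsequence along which $(\tau_n,X)$ converges in $\mathbb P_\infty$-law to $(\tau,X)$, where $\tau$ is a procedure. A minimax procedure exists for every $T>0$.*

*Proof.* Markov's inequality gives $\mathbb P_\theta(\tau\le\theta+2c\mid\tau>\theta)\ge1/2$. By the Cauchy–Schwarz inequality, the same conditional probability under $\mathbb P_\infty$ is at least $e^{-2\mu^2c}/4$. Iterating proves the tail bound.

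The pairs $(\tau_n,X)$ are tight. In any limit, $(\tau\wedge t,X|_{[0,t]})$ is independent of the increments of $X$ after $t$. So $\tau$ is a stopping time of a filtration in which $X$ is a Brownian motion.

Now let $\mathbb E_\infty\tau_n=T$ and $C(\tau_n)\to C(T)$. The limit has ARL $T$ by uniform integrability. Fatou's lemma in (2.1) gives $N(\theta)\le C(T)\,\mathbb P_\infty(\tau\ge\theta)$, so the limit is minimax. ∎

**Lemma 2.2.** *Let $c=C(T)$. Every procedure with risk at most $c$ has ARL at most $T$. A minimax procedure is NBUE and satisfies*
$$S(0)=1,\qquad N(0)=c,\qquad\mathbb E_\infty[(\tau-\theta)^j\mid\tau>\theta]\le j!\,T^j\quad(j\ge1).$$

*Proof.* If the first claim failed, killing would give ARL $T$ and risk below $c$. Applying that claim to the restarts of a minimax procedure gives $\int_\theta^\infty S\le TS(\theta)$. This is the NBUE property, and at $\theta=0$ it gives $S(0)=1$. For $j\ge2$,
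$$\mathbb E_\infty[(\tau-\theta)^+]^j=j(j-1)\int_\theta^\infty(t-\theta)^{j-2}\int_t^\infty S(s)\,ds\,dt\le jT\,\mathbb E_\infty[(\tau-\theta)^+]^{j-1},$$
which yields the moment bounds. Finally, if $N(0)<c$, waiting for a time $c-N(0)$ would increase the ARL while keeping the risk at most $c$. ∎

The last lemma is the Brownian form of the lower bound in [9] and [12, Theorem 1]; the case $x=0$ goes back to [5]. With $E_1$ the exponential integral, let
$$f(z)\triangleq e^{1/z}E_1(1/z)=\int_0^\infty\frac{z\,e^{-t}}{1+zt}\,dt.$$
This function is increasing and concave, and $z^2f'(z)+f(z)=z$.

**Lemma 2.3.** *Let $\mu=\sqrt2$ and $x>0$. Then*
$$C(T)\ge B_x(T)\triangleq\frac1{x+T}\int_x^{x+T}f(z)\,dz,$$
*and $B_x$ is concave with $B_x(0)=0$.*

*Proof.* The solution of (1.1) with $\psi_0=x$ is $\psi_t=xL_{0,t}+\int_0^tL_{\theta,t}\,d\theta$. For a procedure with ARL $T$, therefore,
$$\mathbb E_\infty\int_0^\tau\psi_t\,dt=xN(0)+\int_0^\infty N(\theta)\,d\theta\le C(\tau)(x+T).$$
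Let $F(z)=\int_0^zf$ and $\tau_k=\tau\wedge k\wedge\inf\{t:\psi_t\ge k\}$. Itô's formula and the convexity of $F$ give
$$\mathbb E_\infty\int_0^{\tau_k}\psi_t\,dt=\mathbb E_\infty F(\psi_{\tau_k})-F(x)\ge F(x+\mathbb E_\infty\tau_k)-F(x).$$
Let $k\to\infty$. Concavity follows from $B_x(T)=\int_0^1f((x+T)s)\,ds-F(x)/(x+T)$. ∎

## 3. Proof of non-minimaxity of equalizer procedures

By scaling and symmetry, take $\mu=\sqrt2$. The hypothesis of Theorem 1.1 is then $T\le2$. Write $c=C(T)$ and fix a minimax procedure $\tau$. Let
$$D_t\triangleq\mathbb E_0[(\tau-t)^+\mid\mathcal F_t]$$
be the mean remaining delay if all data after $t$ are post-change. Note that $\mathbb E_\infty D_t=N(t)$. We study $D$ through its martingale representation, much as continuation values are studied in contract theory [13].

The first lemma says that the change can only make a minimax procedure stop sooner on average.

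**Lemma 3.1.** *For every $t$, $D_t\le\mathbb E_\infty[(\tau-t)^+\mid\mathcal F_t]$ and $c\le t+N(t)$.*

*Proof.* The $\mathbb P_0$-martingale $M_t=\mathbb E_0(\tau\mid\mathcal F_t)=\tau\wedge t+D_t$ has a representation $dM_t=\zeta_t(dX_t-\mu\,dt)$. We first show that $\zeta\le0$.

Let $s_t=-1$ where $\zeta_t>0$, and $s_t=1$ elsewhere. Then $X'=\int s\,dX$ is a $\mathbb P_\infty$-Brownian motion, so $(\tau,X')$ defines a procedure with the same $S$. Let $L'$ and $N'$ be the corresponding quantities in (2.1).

Fix $t>\theta$, and let $\mathbb E'$ denote expectation under $L'_{\theta,t}\cdot\mathbb P_\infty$. Under this measure $X$ has drift $\mu s$ on $(\theta,t)$, so $M$ has drift $-2\mu\zeta^+$ there. A nonnegative local martingale is a supermartingale, whence
$$\mathbb E'(\tau\wedge t-\tau\wedge\theta)+2\mu\,\mathbb E'\int_\theta^t\zeta_u^+\,du\le N(\theta).$$
The first term increases to $N'(\theta)$ as $t\to\infty$. Thus $N'\le N$, and the new procedure is minimax as well. Lemma 2.2 gives $N'(0)=c=N(0)$, which forces $\zeta^+=0$ almost everywhere.

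We next show that $M$ is a $\mathbb P_\infty$-submartingale. Put $\eta=\zeta/(1+M)\le0$ and
$$Z_t=(1+M_t)\exp\Big\{\mu\int_0^t\eta_u\,du\Big\},\qquad\text{so that }dZ=Z\eta\,dX.$$
Fix $t$. Let $\sigma_k$ be the first time $\int\eta^2$ reaches $k$, let $\rho=t\wedge\sigma_k$, and let $\mathbb Q_k=Z_\rho\cdot\mathbb P_\infty$, a measure of mass $1+c$. Define
$$V=L_{0,\rho}\exp\Big\{-\mu\int_0^\rho\eta_u\,du\Big\}.$$
Girsanov's theorem gives $\int V^{-1}d\mathbb Q_k\le(1+c)e^{\mu^2t}$. Also $VZ_\rho=L_{0,\rho}(1+M_\rho)$. By the Cauchy–Schwarz inequality,
$$\mathbb Q_k(\sigma_k\le t)^2\le(1+c)e^{\mu^2t}\,\mathbb E_0[1+\tau;\,\sigma_k\le t]\to0.$$
Hence $\mathbb E_\infty Z_t\ge\mathbb Q_k(\sigma_k>t)\to1+c$, and $Z$ is a true martingale. The integrable process $1+M$ is $Z$ times an increasing process, so it is a submartingale.

This gives $c=\mathbb E_\infty M_0\le t+N(t)$. It also gives, for $t'>t$,
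$$D_t\le\mathbb E_\infty[\tau\wedge t'-\tau\wedge t+D_{t'}\mid\mathcal F_t].$$
Since $\mathbb E_\infty D_{t'}\le cS(t')\to0$, the remaining claim follows. ∎

We now summarize the state of $\tau$ at a small time $\delta<c$. Define $p$ and $\kappa$ by
$$p=1-S(\delta),\qquad C(\tau,\delta)=c-\kappa\delta.$$
Let $Y$ be standard normal. Choose a nonincreasing $G\ge0$ such that $G(Y)$ has the $\mathbb P_\infty$-law of $D_\delta$ given $\tau>\delta$. Put $g(v)=\mathbb E\,G(Y+v)$.

**Lemma 3.2.** *There is a constant $A$, depending only on $T$, such that*
$$0\le p\le\delta/c,\qquad\kappa\ge0,\qquad g(0)=c-\kappa\delta,\qquad\mathbb E\,G(Y)^4\le24T^4,\tag{3.1}$$
$$g(\sqrt{2\delta})\le c-\delta+cp+A\delta^{5/4}.\tag{3.2}$$

*Proof.* Lemma 3.1 gives $c-\delta\le N(\delta)\le c(1-p)$. The moment bound follows from Lemmas 3.1 and 2.2. This proves (3.1).

Let $D'$ equal $D_\delta$ on $\{\tau>\delta\}$ and an independent copy of $G(Y)$ elsewhere. Then $D'$ has the law of $G(Y)$ under $\mathbb P_\infty$. With $p_0=\mathbb P_0(\tau\le\delta)$,
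$$c=\mathbb E_0(\tau\wedge\delta)+\mathbb E_\infty[L_{0,\delta}D_\delta]\ge\delta(1-p_0)+\mathbb E_\infty[L_{0,\delta}D']-cp_0.\tag{3.3}$$
For given marginal laws, the mean of a product is smallest when the factors are oppositely ordered (the Hardy–Littlewood inequality). Therefore
$$\mathbb E_\infty[L_{0,\delta}D']\ge\mathbb E\big[e^{\sqrt{2\delta}\,Y-\delta}G(Y)\big]=g(\sqrt{2\delta}).$$
Hölder's inequality gives $p_0\le p+\|L_{0,\delta}-1\|_4\,p^{3/4}=p+O(\delta^{5/4})$, and (3.2) follows. ∎

Next consider the test that will remove the added delay. Start the log-likelihood ratio at $y\in(0,H)$ and run it until it leaves $(0,H)$. Raise an alarm if it exits at $H$. If it exits at $0$, start a procedure with ARL $T$ and initial delay $c$.

The initial delay $d(y)$ and the ARL $a(y)$ of this scheme solve $d''+d'=-1$ and $a''-a'=-1$, with $d(0)=c$, $a(0)=T$ and $d(H)=a(H)=0$. Hence
$$d(y)=c-y+(H-c)\frac{1-e^{-y}}{1-e^{-H}},\qquad a(y)=T+y-(T+H)\frac{e^y-1}{e^H-1}.$$
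Let $c_H=e^{-H}+H-1$ and $T_H=e^H-H-1$. Call $H$ *admissible* if $c_H<c$ and $T_H<T$. For such $H$,
$$d'(0)=-\frac{c-c_H}{1-e^{-H}}<0,\qquad r\triangleq\frac{a'(0)}{d'(0)}=e^{-H}\,\frac{T-T_H}{c-c_H}>0.$$
Moreover $d'(y)\le\max\{-1,d'(0)\}<0$, so $d\le c$ on $[0,H]$.

**Lemma 3.3.** *If $T\le2$, some admissible $H$ has $r<\min\{2,T/c\}$.*

*Proof.* As $H\downarrow0$, $r=(T/c)(1-H+O(H^2))$. This settles the case $c\ge T/2$. Otherwise it suffices to find $H$ with $T_H<T$ and
$$c>\ell_H(T)\triangleq c_H+\tfrac12e^{-H}(T-T_H)=H-\tfrac32+\tfrac12e^{-H}(T+H+3).$$

From the series or the tables for $E_1$ [1, Chapter 5], the values of $f$ at $\frac14,\frac12,1,\frac32,2,\frac52$ exceed, respectively,
$$0.2063,\quad0.3613,\quad0.5963,\quad0.7759,\quad0.9229,\quad1.0478.$$
Since $f$ is concave, the trapezoidal rule underestimates its integrals. Thus $B_{1/4}(1/4)\ge0.1419>1/8$. By Lemma 2.3, $c>T/2$ for all $T\le1/4$.

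The same rule, together with $B_{1/2}(1/4)\ge\frac12B_{1/2}(1/2)$, gives the following bounds.

| Range of $T$ | $H$ | Lower bounds on $B_{1/2}$ at the endpoints | Upper bounds on $\ell_H$ at the endpoints |
|---|---|---|---|
| $[1/4,\,1/2]$ | 0.3 | 0.1197, 0.2394 | 0.1150, 0.2076 |
| $[1/2,\,3/2]$ | 0.6 | 0.2394, 0.5035 | 0.2251, 0.4995 |
| $[3/2,\,2]$ | 0.9 | 0.5035, 0.5999 | 0.4978, 0.5994 |

In each row $T_H<T$. As $B_{1/2}$ is concave and $\ell_H$ is affine, $c\ge B_{1/2}(T)>\ell_H(T)$ throughout each range. ∎

Fix such an $H$. For $\lambda>1$ and $y\in(0,H)$, define a competing procedure $\sigma$ in three stages.

1. Observe until time $\lambda^2\delta$ without stopping, and set $Y=X_{\lambda^2\delta}/(\lambda\sqrt\delta)$. Draw a history $\omega$ from $\mathbb P_\infty(\cdot\mid\tau>\delta)$ conditioned on $D_\delta(\omega)=G(Y)$.
2. Run the above test on the new data, starting from $y$. Stop if it exits at $H$.
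3. If it exits at $0$, continue $\tau$ from $\omega$ on the subsequent data.

Suppose first that $\theta\ge\lambda^2\delta$. Then $\omega$ has law $\mathbb P_\infty(\cdot\mid\tau>\delta)$ and is independent of the later data, so stage 3 is the restart of $\tau$ at $\delta$. If the change occurs during stage 3, the conditional delay is at most $c$. If it occurs during stage 2, with the test at level $z$, the delay is at most $d(z)\le c$. Thus $C(\sigma,\theta)\le c$.

Suppose next that $\theta=(1-x)\lambda^2\delta$ with $x\in[0,1]$. Then $Y$ has mean $x\lambda\sqrt{2\delta}$, and
$$C(\sigma,\theta)=x\lambda^2\delta+d(y)+q(y)\big[g(x\lambda\sqrt{2\delta})-c\big].\tag{3.4}$$
Here $q(y)=(e^{-y}-e^{-H})/(1-e^{-H})$ is the post-change probability of exit at $0$.

Finally, the ARL of the restart satisfies $(T-\delta)(1+p)\le m(\delta)\le T$. Therefore
$$\mathbb E_\infty\sigma\ge\lambda^2\delta+a(y)+(T-\delta)(1+p)-T.\tag{3.5}$$

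**Lemma 3.4.** *Let $0<\kappa_0<2/r-1$. There are $\lambda>1$ and $\delta_0>0$ with the following property. If $\delta<\delta_0$, and $(p,\kappa,G)$ is any triple satisfying (3.1) and (3.2), with $G\ge0$ nonincreasing and $\kappa\le\kappa_0$, then some $y\in(0,H)$ makes the right side of (3.4) at most $c$ for all $x\in[0,1]$, and the right side of (3.5) greater than $T$.*

*Proof.* Choose $\lambda>1$ so close to 1 that
$$r\lambda<T/c\qquad\text{and}\qquad b\triangleq(\lambda-1)\big[\lambda+1-r(\lambda+\kappa_0)\big]>0.$$
Put $u=cp/\delta\in[0,1]$ and $\alpha=1-\kappa-u\le1$. All remainders below are uniform in $x$ and in the triple. We claim that
$$g(0)-g(x\lambda\sqrt{2\delta})\ge x\lambda\alpha\delta-o(\delta).\tag{3.6}$$

Let $s=-\mathbb E[YG(Y)]=\mathbb E\big[|Y|\,|G(Y)-G(0)|\big]$. For $0\le v\le1$ we have $\|e^{vY-v^2/2}-1-vY\|_2\le v^2$, and so
$$|g(0)-g(v)-vs|\le v^2\,\|G(Y)-g(0)\|_2.\tag{3.7}$$

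If $s>\delta^{1/4}$, then (3.7) and the moment bound give $g(0)-g(v)\ge v\sqrt\delta$ for $v\le\lambda\sqrt{2\delta}$ and small $\delta$. This implies (3.6).

If $s\le\delta^{1/4}$, then $G(Y)-G(0)$ tends to $0$ in probability as $\delta\to0$. It is bounded in $L^4$, because $G(0)\le2c$, so it tends to $0$ in $L^2$. By (3.7), $g(0)-g(v)=vs+o(\delta)$ for $v\le\lambda\sqrt{2\delta}$. Now (3.2) reads $s\sqrt{2\delta}\ge\alpha\delta-o(\delta)$, and (3.6) follows again.

Set
$$w=\lambda^2-\lambda\alpha-\kappa=(\lambda-1)(\lambda+\kappa)+\lambda u>0,\qquad y=\frac{\delta}{|d'(0)|}\Big(w+\frac b{2r}\Big).$$
Since $q(y)=1-O(\delta)$, inequality (3.6) bounds the right side of (3.4) by
$$c+d'(0)y+\delta\big[x(\lambda^2-\lambda\alpha)-\kappa\big]+o(\delta)\le c-\frac{b\delta}{2r}+o(\delta).$$
The right side of (3.5) equals
$$T+\delta\big[\lambda^2-1+uT/c-rw-b/2\big]+o(\delta).$$
The last bracket is
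$$(\lambda-1)\big[\lambda+1-r(\lambda+\kappa)\big]+u\,(T/c-r\lambda)-b/2\ \ge\ b/2.$$
Both assertions therefore hold for small $\delta$. ∎

*Proof of Theorem 1.1.* Existence and the equality $C(\tau,0)=c$ are in Lemmas 2.1 and 2.2. Take $\kappa_0$ and $\delta_0<c$ from Lemma 3.4. If $C(\tau,\delta)\ge c-\kappa_0\delta$ for some $\delta\in(0,\delta_0)$, then Lemmas 3.2 and 3.4 give a procedure $\sigma$ with risk at most $c$ and ARL greater than $T$. This contradicts Lemma 2.2. ∎

## 4. Proof of the faint-change expansion of the minimax risk

In this section we normalize to $T=1$ and $\mu=\varepsilon$. Theorem 1.2 follows from one expansion and two lemmas about the constants.

**Lemma 4.1.** *There is an absolute constant $A$ such that, if $\varepsilon\le1/2$ and $m(\theta)\le2$ for all $\theta$, then*
$$|K(\tau)|\le A,\qquad|N(0)-\mathbb E_\infty\tau+\varepsilon K(\tau)|\le A\varepsilon^2,\qquad|C(\tau,\theta)-m(\theta)|\le2A\varepsilon.$$

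*Proof.* The inequality $\int_t^\infty S\le2S(t)$ gives $\int_t^\infty S\le2e^{-t/2}$, and hence $S(t)\le4e^{-t/2}$. Under $\mathbb P_\infty$, $\|X_t\|_2=\sqrt t$ and
$$\|L_{0,t}-1-\varepsilon X_t\|_2=(e^{\varepsilon^2t}-1-\varepsilon^2t)^{1/2}\le\varepsilon^2t\,e^{t/8}.$$
The first two bounds follow from (2.1) by the Cauchy–Schwarz inequality and integration in $t$. Applying them to the restart at $\theta$ gives the third. ∎

The lower bound in the next lemma uses the headstarted CUSUM procedure of Lucas and Crosier [8].

**Lemma 4.2.** *$0.838<K_*\le1$.*

*Proof.* An NBUE time with mean 1 has variance at most 1, as in Lemma 2.2, and $\mathbb E_\infty X_\tau^2=1$. Hence $K_*\le1$.

Let $\xi$ be $x_0+X$ reflected at $0$, and let $\tau$ be its hitting time of $h$, where
$$h^2=\pi^2/8,\qquad x_0^2=h^2-1.$$
Itô's formula for $\xi^2$ gives $\tau=1-2\int_0^\tau\xi\,dX$. So $\mathbb E_\infty\tau=1$, and Itô's formula for $\xi^3$ gives
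$$K(\tau)=2\,\mathbb E_\infty\int_0^\tau\xi_t\,dt=\tfrac23(h^3-x_0^3)=0.8382\ldots.$$

It remains to check that $\int_t^\infty S\le S(t)$. The law of $\tau$ is that of the exit time from $(-h,h)$ of a Brownian motion started at $x_0$. For $t\le1/20$,
$$1-S(t)\le2e^{-(h-x_0)^2/(2t)}\le2e^{-0.196/t}\le0.8\,t\le t/(1+t).$$
Hence $\int_t^\infty S\le1-tS(t)\le S(t)$. For $t\ge1/20$, use the classical series
$$S(t)=\frac4\pi\sum_{n\text{ odd}}\frac{(-1)^{(n-1)/2}}n\cos(n\sqrt2x_0)\,e^{-n^2t}.$$
The term $n=1$ cancels in $S(t)-\int_t^\infty S$, and $\cos(3\sqrt2x_0)<-0.46$. Thus
$$\frac\pi4e^{9t}\Big(S(t)-\int_t^\infty S\Big)\ge\frac8{27}\cdot0.46-\sum_{n\ge5\text{ odd}}\frac{e^{-(n^2-9)/20}}n>0.136-0.113>0.\qquad∎$$

**Lemma 4.3.** *$K_e<K_*$.*

*Proof.* Along the convergent subsequences of Lemma 2.1, the variables $\int_0^{\tau_n}X_t\,dt$ converge in law and are bounded in $L^2$. So $K$ converges too. In particular, some exponential $\tau$ attains $K_e$.

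Let $K_\delta$ be the value of $K$ for the restart of $\tau$ at $\delta$, which is again exponential with mean 1. Put $I_\delta=-\mathbb E_\infty[X_\delta(\tau-\delta)^+]=O(\sqrt\delta)$. Splitting the integral that defines $K(\tau)$ at $\delta$ gives
$$K_e=I_\delta+e^{-\delta}K_\delta+O(\delta^{3/2}).\tag{4.1}$$
In particular, $K_\delta\to K_e$.

Define $\sigma$ as follows. Observe until time $\delta$ without stopping. Keep the observed history if $\tau>\delta$, and otherwise replace it by an independent draw from $\mathbb P_\infty(\cdot\mid\tau>\delta)$. Then run $y+X_{\delta+t}-X_\delta$ until it leaves $(0,\frac12)$. Stop if it exits at $\frac12$. If it exits at $0$, continue $\tau$ from the stored history.

From level $z$ of the middle stage, the mean remaining time is
$$z(\tfrac12-z)+1-2z=1-\tfrac32z-z^2\le1.$$
Choose $y$ so that $\frac32y+y^2=\delta$. Then $\sigma$ has mean 1 and is NBUE.

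We compute $K(\sigma)$ term by term. The first stage contributes $0$. The value $X_\delta$, carried through the later stages, contributes
$$(1-2y)\big(I_\delta-\mathbb E_\infty[X_\delta;\tau\le\delta]\big)=I_\delta+O(\delta^{5/4}).$$
The increments after $\delta$ contribute $-y/12+O(y^2)$ during the middle stage and $(1-2y)(y+K_\delta)$ during the last stage. Subtracting (4.1) and using $y=2\delta/3+O(\delta^2)$ gives
$$K(\sigma)-K_e=\delta\Big(\frac{11}{18}-\frac{K_e}3\Big)+o(\delta).$$
This is positive for small $\delta$, because $K_e\le1$. ∎

*Proof of Theorem 1.2.* (a) A minimax procedure is NBUE and has $N(0)=\varrho(\varepsilon)$. By Lemma 4.1,
$$\varrho(\varepsilon)\ge1-K_*\varepsilon-A\varepsilon^2.$$

Conversely, let $\tau$ be NBUE with mean 1. By Lemma 4.1, its delays are at most $1+2A\varepsilon$, while $N(0)\ge1-2A\varepsilon$. Precede it by a wait of length $w=4A\varepsilon$. The ARL becomes $1+w$, and the risk becomes $w+N(0)$. Optimizing over $\tau$ gives
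$$(1+w)\,\varrho(\varepsilon\sqrt{1+w})\le1+w-K_*\varepsilon+A\varepsilon^2.$$
Since $\varepsilon\sqrt{1+w}=\varepsilon+O(\varepsilon^2)$, part (a) follows.

In (b) and (c) we may assume that the risk is at most 1. By (a), $C(T_1)\ge1$ for some $T_1=1+O(\varepsilon)$. Lemma 2.2, applied to the restarts, then gives
$$m(\theta)\le1+O(\varepsilon)\quad\text{uniformly in }\theta.\tag{4.2}$$

(b) Let $\tau_\varepsilon$ be an equalizer with ARL 1. By (4.2) and Lemma 4.1,
$$C(\tau_\varepsilon)\ge N(0)\ge1-\varepsilon K(\tau_\varepsilon)-A\varepsilon^2,$$
and $m(\theta)=C(\tau_\varepsilon)+O(\varepsilon)=1+O(\varepsilon)$ uniformly in $\theta$. Every subsequential limit as $\varepsilon\to0$ therefore has mean 1 and satisfies $\int_\theta^\infty S=S(\theta)$, so it is exponential. Hence $\limsup K(\tau_\varepsilon)\le K_e$ for any choice of the $\tau_\varepsilon$.

(c) Let $R$ be the threshold. The drift of $\psi$ is $1$ under $\mathbb P_\infty$ and $1+\varepsilon^2\psi$ under $\mathbb P_0$. Optional stopping gives
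$$1=\mathbb E(R-\psi_0)^+\le(1+\varepsilon^2R)\,N(0).$$
It thus suffices to show that $\varepsilon R\le1/\sqrt2+O(\sqrt\varepsilon)$.

Under $\mathbb P_\infty$, the process $\varepsilon^{-1}\log\psi$ has unit diffusion coefficient and the decreasing drift $b=1/(\varepsilon\psi)-\varepsilon/2$. The set $Re^{-\sqrt\varepsilon}<\psi<R$ corresponds to an interval of length $\varepsilon^{-1/2}$. The probability of remaining in it decays at the rate given by the lowest Dirichlet eigenvalue of $-\frac12\partial^2+\frac12(b^2+b')$ on that interval. Since $b'<0$, this rate is at most
$$\frac{\pi^2\varepsilon}2+\frac12\Big(\frac{e^{\sqrt\varepsilon}}{\varepsilon R}+\frac\varepsilon2\Big)^2.$$
By (4.2), $S$ decays at rate at least $1-O(\varepsilon)$. Comparing the two rates gives the required bound on $\varepsilon R$. ∎

## 5. Proof of the discrete-time limit theorem

Return to $\mu=\sqrt2$, and put $T=\varepsilon^2/2$ and $c=C(T)$. In the $n$th model, let each observation take time $\Delta=T/\gamma_n$. The ARL is then $T$, and the minimax risk is $c_n=\Delta C_n$.

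Write the log-likelihood ratio of the observations made by time $t$ as $\sqrt2X^n_t-t$. We use (1.2), Le Cam's third lemma [16, Chapter 6], and the functional limit theorem for row-wise i.i.d. arrays [7, Theorem 16.14]. Together they show that, for change-points $\theta_n\to\theta\in[0,\infty]$,
$$X^n\ \Rightarrow\ X\text{ with law }\mathbb P_\theta.\tag{5.1}$$
Also, the pre- and post-change laws are mutually contiguous on bounded time intervals.

The elementary facts of Section 2 hold on the time grid, with three adjustments.

* The tail bound of Lemma 2.1 follows from contiguity, uniformly for large $n$.
* The killing time is rounded up to the grid. A risk bound $c'>\Delta$ then becomes $\Delta(1-e^{-\beta c'})/(1-e^{-\beta\Delta})<c'$.
* To prove $N(0)=c_n$ in Lemma 2.2, one waits a single step with a small probability.

*Proof of Theorem 1.3(a).* Apply the proof of Lemma 2.1 to $(\tau_n,X^n)$, where $\tau_n$ has ARL $T$ and risk $c_n+o(1)$. These risks are bounded, since a geometric time gives $c_n\le T$. The limits are Brownian procedures with ARL $T$, and Fatou's lemma gives $\liminf c_n\ge c$.

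For the reverse inequality, take a Brownian minimax procedure $\tau$, a large integer $M$, and a small $\eta>0$. The procedure $\tau\wedge M$ has risk at most $c$. Round it up to a multiple of $1/j$. This does not decrease $S$, and it increases $N$ by at most $1/j$.

Given $X$, the probability that the rounded time exceeds $i/j$ is a function of $X|_{[0,i/j]}$. Approximate each of these functions in $L^2(\mathbb P_\infty)$ by a continuous $[0,1]$-valued function of finitely many values of $X|_{[0,i/j]}$. Take running minima in $i$, and stop when the result first falls to $U$ or below, or at time $M$. Since $\|L_{\theta,t}\|_2\le e^M$ for $t\le M$, the changes in $S$ and $N$ can be made uniformly small. We obtain a procedure $\tau'\le M$ with
$$N\le cS+\eta,\qquad\mathbb E_\infty\tau'\ge\mathbb E_\infty(\tau\wedge M)-\eta.$$

Apply $\tau'$ to $X^n$ and round up to the sampling grid. By (5.1), used along arbitrary convergent sequences of change-points, the result satisfies $N\le cS+2\eta$ at all change-points for large $n$.

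Now mix it, with probability $w$, with a data-independent geometric time of mean $c/2$. For large $n$, that time has $cS-N\ge\frac c4e^{-2M/c}$ on $[0,M+\Delta]$. If $8\eta\le wce^{-2M/c}$, the mixture therefore has risk at most $c$.

By the choice of $M$, $w$ and $\eta$, any shortfall of its ARL below $T$ can be made arbitrarily small. A correspondingly short wait, followed by killing if needed, makes the ARL exactly $T$. Hence $\limsup c_n\le c$. ∎

*Proof of Theorem 1.3(b).* We first check that Lemma 3.1 holds in discrete time. Index time by observations, and let $\Lambda_{k+1}$ be the likelihood ratio of observation $k+1$. On the event
$$\big\{\mathbb E_\infty(\Lambda_{k+1}D_{k+1}\mid\mathcal F_k)>\mathbb E_\infty(D_{k+1}\mid\mathcal F_k)\big\},$$
replace that observation by a simulated draw from $P_n$. This leaves $S$ unchanged and increases no value of $N$. If the event had positive probability, $N(0)$ would strictly decrease, which is impossible for a minimax procedure. Hence $\tau\wedge t+D_t$ is a $\mathbb P_\infty$-submartingale on the grid, and both conclusions of Lemma 3.1 follow.

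Take $H$, $\kappa_0$, $\lambda$ and $\delta_0$ from Section 3, and fix $\delta<\delta_0$. For minimax procedures $\tau_n$, define $(p_n,\kappa_n,G_n)$ at the grid time $\Delta\lceil\delta/\Delta\rceil$. Suppose, for a contradiction, that $\kappa_n\to\kappa\le\kappa_0$ along a subsequence.

Passing to a further subsequence, we may assume that $p_n\to p$ and that $G_n\to G$ at the continuity points of $G$. The fourth-moment bound shows that the limit satisfies (3.1).

We may also assume that the likelihood ratio, the variable $D'$, and the indicator of early stopping in (3.3) converge jointly in law. The likelihood ratios are uniformly integrable, since their limit has mean 1. So $p_0$ converges, and Fatou's lemma passes (3.3) to the limit. The rest of the proof of Lemma 3.2 then gives (3.2). Let $y$ be given by Lemma 3.4 for the triple $(p,\kappa,G)$.

Build $\sigma_n$ from $\tau_n$ by the same three stages. Stage 1 has $\lceil\lambda^2\delta/\Delta\rceil$ observations. For $Y$, use the randomized quantile transform $Y_n$ of their log-likelihood ratio, which is exactly standard normal in the absence of a change.

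If $\theta_n\to(1-x)\lambda^2\delta$ with $x\in[0,1]$, then (5.1) gives $Y_n\Rightarrow\mathcal N(x\lambda\sqrt{2\delta},1)$. A change makes the log-likelihood ratio stochastically larger, so the fourth moment of $G_n(Y_n)$ remains at most $24T^4$. Therefore
$$\mathbb E_{\theta_n}G_n(Y_n)\to g(x\lambda\sqrt{2\delta}).$$

The durations of stage 2 have uniformly exponential tails. By (5.1), its exit probabilities and mean durations converge to the Brownian ones, uniformly in the starting level. Thus (3.4), (3.5) and the bound for later change-points all hold up to $o(1)$, uniformly in the change-point. Lemma 3.4 gives
$$\limsup C(\sigma_n)\le c,\qquad\liminf\mathbb E_\infty\sigma_n>T.$$

Kill $\sigma_n$ at a small fixed rate $\beta$. By the uniform tail bound, the ARL still exceeds $T$ for large $n$. The risk is at most $(1-e^{-\beta c})/\beta+o(1)$, which is below $c_n$ by part (a). This contradicts the discrete form of Lemma 2.2. Hence $\liminf\kappa_n>\kappa_0$ for every choice of minimax procedures. Returning to the original time scale proves (b). ∎

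We conclude with two remarks on scope. For a Brownian drift $\mu=1/10$, Theorem 1.1 covers every ARL up to $400$, so the failure of equalizers is not confined to short run lengths. The constant $4$ enters only through Lemma 3.3 and is not claimed to be sharp; the results above do not decide whether minimax procedures are equalizers when $\mu^2T$ is large.
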